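# Local Optima of the Trimmed Gaussian Likelihood in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimming the Gaussian likelihood gives the minimum covariance determinant (MCD) estimator and, with an $\ell_1$ penalty, the Trimmed Graphical Lasso of Yang and Lozano. Both are computed by local search, yet their theory either fixes the dimension $p$ or trims only $O(\sqrt n)$ of the $n$ samples. We determine when local optima can be trusted if $p$ grows and a constant fraction of the sample is trimmed.

For Gaussian data, the MCD attains the minimax spectral-norm rate $\sqrt{p/n}$ as soon as $n\ge Cp$. Its local optima are all consistent if and only if $n\gg p^{3/2}$. Exchanging one sample at a time escapes the bad local optima and restores the minimax rate in polynomial time. When a constant fraction of outliers comes from a second Gaussian model, we find the sharp threshold for their removal. On its good side, every local optimum of the Trimmed Graphical Lasso discards every outlier, even with $n$ polylogarithmic in $p$.

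## 1 Introduction

A standard way to protect a Gaussian model from outliers is to fit only the $h$ samples that it explains best. For an unrestricted covariance matrix this is Rousseeuw's MCD [1], one of the most widely used estimators in robust statistics [2]. Yang and Lozano [3] added an $\ell_1$ penalty to estimate sparse graphical models. The objective is non-convex, and the MCD is NP-hard to compute [4]. Practical algorithms alternate between fitting and trimming [3, 5] and stop at a local optimum. Yang and Lozano therefore asked for guarantees that hold at **every** local optimum.

Their rates, like those of the extension [6], allow $O(\sqrt n)$ outliers of controlled size and trim exactly that many samples. For well-conditioned models they also need $n\gtrsim p^2\log p$, because the sample size must exceed the squared $\ell_1$ norm of the precision matrix. The experiments in [3] instead have $p>n$, 10% outliers and up to 20% trimming. The consistency theory of the MCD [7, 8] concerns the global optimum in fixed dimension. To our knowledge, even the consistency of the global MCD for $p=o(n)$ was unknown.

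Dimension-explicit guarantees do exist for other estimators. They include matrix depth [9] and filtering [10, 11], which withstand a constant fraction of adversarial outliers at the price of an unavoidable bias. They also include Tyler's estimator [12], whose objective is geodesically convex. Those arguments do not apply to a subset chosen by its own fit.

This paper answers the question of [3] with a constant trimming fraction. The contributions are as follows.

- The MCD attains the rate $\sqrt{p/n}$ for $n\ge Cp$, without logarithmic factors. So does every subset that no single exchange improves. The result covers unknown means and heavy-tailed elliptical data.
- For Gaussian data, all local optima are consistent exactly when $n\gg p^{3/2}$. For multivariate $t$ data this transition disappears.
- Under a constant fraction of Gaussian outliers, the sign of one trace decides whether every local optimum rejects them. This holds for the MCD and for the Trimmed Graphical Lasso with $p\gg n$.

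## 2 Problem Setup and Trimmed Gaussian Likelihoods

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the trace inner product. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{1,\mathrm{off}}$ omits the diagonal. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed parameters $\alpha,M$ and, where present, $\gamma,d,A$.

**Setup.** The indices of $x_1,\dots,x_n\in\mathbb R^p$ form a good set $G$ and an outlier set $B$. The outliers may depend on the good samples.

**(C-1)** The good samples are independent copies of $\mu+\Sigma^{1/2}\sqrt R\,u$, where $\Sigma\succ0$, $u$ is uniform on the unit sphere, and $R>0$ is independent of $u$. Moreover $\mathbb E|\log(R/p)|\le M$, and $\log R$ has a density bounded by $1/\sigma$, where $1/(M\sqrt p)\le\sigma\le1$.

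**(C-2)** $|G|\ge n/2$ and $\alpha n\le h\le(1-\alpha)|G|$, for a fixed $\alpha>0$.

The parameter $\sigma$ measures the relative spread of the squared radius. Gaussian data have $\sigma\asymp p^{-1/2}$. Multivariate $t$ data with fixed degrees of freedom, including Cauchy data, have $\sigma\asymp1$. Unless stated otherwise, $\mu=0$ is known.

### 2.1 The estimators and their local optima

The Trimmed Graphical Lasso minimizes
$$\Big\langle\Theta,\frac1h\sum_iw_ix_ix_i^\top\Big\rangle-\log\det\Theta+\lambda\|\Theta\|_{1,\mathrm{off}}\tag{1}$$
over $\Theta\succ0$ and $w\in[0,1]^n$ with $\sum_iw_i=h$. Like the algorithm in [3], we impose no side constraint on $\Theta$.

For an $h$-subset $H$, put $S_H=h^{-1}\sum_{i\in H}x_ix_i^\top$. Let $\Theta_H$ and $F(H)$ be the minimizer and minimum of (1) at $w=\mathbf 1_H$, and let $d_i=x_i^\top\Theta_Hx_i$. When $\lambda=0$ we have $F(H)=p+\log\det S_H$, whose minimizer is the MCD. With an unknown mean, the samples are first centered at the mean $\bar x_H$ of the subset.

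**Optimization.** We distinguish two stopping conditions.

- $H$ is *concentration-stable* if $d_i\le d_j+1/n$ for all $i\in H$, $j\notin H$. This includes the fixed points of the concentration steps of [5].
- $H$ is *exchange-stable* if no exchange of one sample lowers $F$ by more than $n^{-2}$. This includes the global optimum.

Exchanging $i$ for $j$ gives a subset $H'$ with $F(H')\le F(H)+(d_j-d_i)/h$. Hence the second condition implies the first.

If $\max_{H}d_i<\min_{H^c}d_j$, then $(\Theta_H,\mathbf 1_H)$ is a local optimum of (1), because $\mathbf 1_H$ remains optimal for nearby $\Theta$. Conversely, a local optimum with integral weights is concentration-stable.

Fractional weights add nothing. If $w_i,w_j$ are fractional at a local optimum, moving a little weight between them gives another local optimum with the same $\Theta$. For $\lambda=0$, the first-order condition then forces $x_ix_i^\top=x_jx_j^\top$, so the weights can be rounded. For $\lambda>0$ it forces equal diagonals, which has probability zero in our penalized setting.

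> **Algorithm 1 (exchange descent).** Start from any $h$-subset. While some exchange lowers $F$ by more than $n^{-2}$, make one.

Exchange descent for the MCD is due to Hawkins [13]. Hawkins and Olive [14] used the fact that its stopping condition is the stronger one. The same relation holds between Hartigan's and Lloyd's methods for $k$-means [15]. What is new here is the statistical separation between the two conditions.

## 3 Statistical Guarantees for Local Optima

Let $\kappa$ be the usual consistency factor: the mean of $R/p$, conditioned on $R$ lying below its $h/|G|$ quantile. Define
$$\mathrm{err}(H)=\big\|\kappa^{-1}\Sigma^{-1/2}S_H\Sigma^{-1/2}-I\big\|_2 .$$

**Theorem 1.** *Let $\lambda=0$. Assume (C-1), (C-2) and $C\le p\le cn$. With probability at least $1-Ce^{-cp}$, the following holds for all values of the outliers and all $H$ with $b:=|H\cap B|\le cn/p$.*

*(a) If $H$ is concentration-stable, then*
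$$\mathrm{err}(H)\lesssim\sqrt{\frac pn}+\frac{p}{\sigma n}+\frac{bp}{n}.$$

*(b) If $H$ is exchange-stable, in particular if it is the MCD subset, then*
$$\mathrm{err}(H)\lesssim\sqrt{\frac pn}+\frac{bp}{n}.$$

*Both statements hold with an unknown mean, and then also bound $\|\Sigma^{-1/2}(\bar x_H-\mu)\|_2$.*

For clean $t$ data, part (a) already gives $\sqrt{p/n}$ at every local optimum. For Gaussian data its middle term is $p^{3/2}/n$, and this term is necessary.

**Theorem 2.** *In the setting of Theorem 1, let the data be Gaussian with $B=\emptyset$ and $n\le cp^2/\log^2p$. Fix a unit vector $v$. With probability at least $1-C/n$, some local optimum $H$ satisfies*
$$v^\top\Sigma^{-1/2}S_H\Sigma^{-1/2}v\ge1+c\min\{1,p^{3/2}/n\}.$$
*The mean may be known or unknown.*

**Corollary 1.** *Consider clean Gaussian data under (C-2), with $\lambda=0$, $p\to\infty$ and $n/p\to\infty$. The largest error among local optima tends to zero in probability if and only if $n/p^{3/2}\to\infty$. On either side of this threshold, with probability tending to one, Algorithm 1 stops from every start after $O(pn^2)$ exchanges with error $O(\sqrt{p/n})$.*

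The rate $\sqrt{p/n}$ is minimax even without outliers [9]. The exponent $3/2$ has a simple explanation. A retained sample lowers its own distance $d_i$ by about $p^2/n$, while Gaussian distances differ from one another by about $\sqrt p$. When the first effect is larger, a biased subset confirms itself. An exchange judges each sample by a fit that excludes it, so the effect cancels. The main work is to prove this cancellation for all subsets at once. Proofs are in the Appendix.

**When the Outliers Come from a Second Gaussian Model.** We now take the outlier model of Corollary 3 in [3], with a constant fraction of outliers.

**(C-B1)** All samples are independent, with law $N(0,\Sigma)$ on $G$ and $N(0,\Sigma_B)$ on $B$. Both spectra lie in $[1/M,M]$, and $\alpha n\le|B|\le h\le|G|$.

Let $\Theta^*=\Sigma^{-1}$ and $\Theta_B=\Sigma_B^{-1}$. We let $p\to\infty$ in one of two regimes.

**(C-B2)** *Sparse regime.* $\Theta^*$ and $\Theta_B$ have at most $d$ nonzero entries per row, $\log^3p\ll n\le p$, and $\lambda=A\sqrt{\log p/n}$ for a large enough constant $A$.

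**(C-B3)** *Dense regime.* $\lambda=0$, $p=o(n)$ and $\log n=o(p)$.

A subset has outlier share $t(H)=|H\cap B|/h$, which ranges from $0$ to $\bar t=|B|/h$. Put
$$\Sigma_t=(1-t)\Sigma+t\Sigma_B,\qquad\Phi(t)=\frac1p\log\det\Sigma_t,\qquad\Phi'(t)=\frac1p\mathrm{tr}\big(\Sigma_t^{-1}(\Sigma_B-\Sigma)\big).$$
Call $H$ *purged* if it contains no outlier (sparse regime) or at most $C$ outliers (dense regime). Call it *captured* if $t(H)=\bar t-o(1)$ and $\|\Theta_H-\Theta^*\|_*\ge cp$.

**Theorem 3.** *Assume (C-B1) and either (C-B2) or (C-B3). Fix $\gamma>0$. With probability tending to one:*

*(a) If $\Phi'(\bar t)\ge\gamma$, every concentration-stable subset, and hence every local optimum, is purged.*

*(b) If $\Phi'(\bar t)\le-\gamma$, some exchange-stable local optimum is captured.*

*(c) The global optimum is purged if $\Phi(\bar t)-\Phi(0)\ge\gamma$, and captured if $\Phi(\bar t)-\Phi(0)\le-\gamma$.*

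*(d) In the sparse regime, every purged subset satisfies $\|\Theta_H-\Theta^*\|_1\lesssim p\sqrt{\log p/n}$.*

Part (d) is the $\ell_1$ rate of [3] with its outlier term removed.

**Corollary 2.** *Suppose $\Phi'(\bar t)\ge\gamma$ in Theorem 3. The following hold with probability tending to one. In the sparse regime with $h=|G|$, problem (1) has exactly one local optimum, the graphical lasso of the good samples. In the dense regime with (C-2), Algorithm 1 has error $O(\sqrt{p/n})$ from every start.*

For example, let $\Sigma_B$ arise from $\Sigma$ by swapping the labels of disjoint pairs of variables, with $\|\Sigma_B-\Sigma\|_F^2\gtrsim p$. Then $\Phi$ is strongly concave and symmetric about $1/2$. With $h=|G|$, the global optimum tolerates any fixed outlier fraction below $1/2$. The threshold for all local optima is exactly $1/3$.

**Scope.** The constant outlier fraction in Theorem 3 relies on (C-B1). For arbitrary outliers, Theorem 1 covers $O(n/p)$ of them. In the window $p^2/\log^2p\lesssim n\lesssim p^2$, the clean Gaussian bound in Theorem 1(a) is shown to be sharp only up to a factor $\log p$.

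# Appendix

## A Standard lemmas

**Lemma 1** (Bernstein's inequality and a net; [16, Ch. 4]). *Let $z_1,\dots,z_m\in\mathbb R^q$ be independent with sub-Gaussian norms $O(1)$, and let $Y=\sum_iz_iz_i^\top$. For $r\ge q$, we have $\|Y-\mathbb EY\|_2\lesssim\sqrt{mr}+r$ with probability at least $1-2e^{-r}$.*

**Lemma 2** ([16, Ch. 6], [17, Ch. 5]). *Let $x_1,\dots,x_m\in\mathbb R^p$, $p\ge3$, be independent. Suppose each is uniform on a centered sphere of radius $O(\sqrt p)$, or centered Gaussian with covariance of norm $O(1)$.*

*(i) Let $\mathcal A$ be a set of configurations with probability at least $1/2$, and let $K\ge1$. With probability at least $1-e^{-10K}$, the configuration $(x_1,\dots,x_m)$ is within Euclidean distance $C\sqrt K$ of $\mathcal A$.*

*(ii) For a fixed matrix $J$, the variable $x_i^\top Jx_i-\mathbb E x_i^\top Jx_i$ has sub-exponential norm $O(\|J\|_F)$.*

The spherical case of (ii) follows from the Gaussian case by conditioning on the direction and applying Jensen's inequality.

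**Lemma 3** ([18, Ch. 14]). *An integer $w\ge0$ has at most $\exp(\pi\sqrt{2w/3})$ partitions.*

## B Proof of Theorem 1

### B.1 Preliminaries

By affine equivariance, take $\mu=0$ and $\Sigma=I$. Let $N=|G|$, and number the good samples $1,\dots,N$ by increasing $R_i=\|x_i\|_2^2$. Put
$$H^*=\{1,\dots,h\},\qquad K_0=\lceil\sqrt{np}\rceil,\qquad\hat\kappa=\frac1{hp}\sum_{i\le h}R_i .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function $\hat Q$ of the $R_i$ is within $K_0/(4N)$ of the true one, except with probability $2e^{-p/8}$. On this event, (C-1) gives
$$R_h\asymp R_{h+1}\asymp p,\qquad\kappa\asymp1,\qquad|\hat\kappa-\kappa|\lesssim\sqrt{p/n},$$
$$|R_i-R_h|\gtrsim\sigma p\,|i-h|/n\quad\text{whenever }|i-h|\ge K_0.\tag{2}$$
For the bound on $\hat\kappa$, write $N^{-1}\sum_{i\le h}R_i=\int_0^\infty(h/N-\hat Q(r))_+\,dr$. This integrand and its population version vanish beyond $Cp$.

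If the mean is known, let $z_i=x_i$ and $q=p$. Otherwise let $z_i=(\sqrt{\hat\kappa},x_i)$ and $q=p+1$. In this section we write
$$A_U=\sum_{i\in U}z_iz_i^\top,\qquad S_H=A_H/h,\qquad d_i=z_i^\top S_H^{-1}z_i,\qquad\rho_i=\|z_i\|_2^2 .$$
By the Schur complement formula, lifting multiplies every centered determinant by $\hat\kappa$ and adds one to every centered distance. Both stability conditions are therefore unchanged. It suffices to bound $\|S_H-\hat\kappa I\|_2$. In the lifted case, the off-diagonal block then bounds $\bar x_H$, and the centered covariance bound follows.

Let $\Lambda(U)=p+|U|\log(en/|U|)$. Except with probability $Ce^{-cp}$, every $U\subseteq G$ satisfies
$$\Big\|\sum_{i\in U}p\,u_iu_i^\top\Big\|_2\lesssim\Lambda(U),\qquad A_U\succeq chI\ \text{ if }|U|\ge h/2.\tag{3}$$
The first bound is Lemma 1 with a union bound. For the second, consider the slabs $\{x:|v_0+v^\top x|\le c\}$ with $\|(v_0,v)\|_2=1$. By (C-1), each has probability at most $\alpha/8$ when $c$ is small. Slabs have VC dimension $O(p)$, so none contains more than $h/4$ good samples.

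Call an $h$-subset of $G$ *admissible* if $R_i\le Lp$ on it. The constant $L$ is fixed in the next lemma, and is large enough that $H^*$ is admissible. Put $\beta=bp/n$.

**Lemma 4.** *Let $H_0$ be concentration-stable with $b\le cn/p$ outliers. Then its good samples have $R_i\le Lp$, and $\mathrm{tr}A_{H_0\cap B}/h\lesssim\beta$.*

*Proof.* By (3), $S_{H_0}\succeq cI$. Some $j\le h+1$ lies outside $H_0$ and has $d_j\lesssim p$. Hence $d_i\le C_0p$ for all $i\in H_0$, where $C_0$ does not depend on $L$.

Write $S_{H_0}=P+O$. Here $P$ comes from the good samples with $R_i\le Lp$, and $O$ comes from the outliers and the set $U$ of remaining good samples. Let $V=\{i\in G:R_i>\sqrt L\,p\}$. By (C-1) and the bound on $\hat Q$, the ratio $\Lambda(V)/n$ is arbitrarily small when $L$ is large and $p/n$ is small. By (3), $\|P\|_2\lesssim\sqrt L+L\Lambda(V)/n$. We may thus arrange that $\|P\|_2\le\ell:=L/(2C_0)$.

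Let $J=O(\ell I+O)^{-1}\succeq0$. Since $(\ell I+O)^{-1}\preceq S_{H_0}^{-1}$,
$$\mathrm{tr}J\le C_0(|U|+b)p/h,\qquad\frac{z_i^\top Jz_i}{\rho_i}\ge1-\frac{\ell d_i}{\rho_i}\ge\frac12\quad(i\in U).$$
If $1\le|U|\le b$, then $\mathrm{tr}J<1/2$, which contradicts the second inequality. If $|U|>b$, summing it over $U$ and using (3) gives
$$|U|/2\lesssim\frac{\Lambda(U)}p\,\mathrm{tr}J\lesssim|U|\,\frac{\Lambda(V)}n,$$
which is again impossible. So $U=\emptyset$. Now $\mathrm{tr}J\le C_0bp/h\le1/2$, whence $\mathrm{tr}\,O\le2\ell\,\mathrm{tr}J\lesssim\beta$. ∎

### B.2 A uniform leave-one-out estimate

For admissible $H$, define
$$T=H\setminus H^*,\qquad T'=H^*\setminus H,\qquad m=|T|=|T'|,$$
$$W=\sum_{i\in T\cup T'}|i-h|,\qquad K=\max\{K_0,\lceil\sqrt W\rceil\},\qquad\xi=\frac p{\sqrt n}+\frac Kn .$$
Since $W\ge m^2$, we have $\max\{m,p\}\le K\le n$.

If $H=\{i_1<\dots<i_h\}$, the numbers $i_l-l$ form a partition of $W$ that determines $H$. By Lemma 3, at most $e^{5K}$ subsets have a given value of $K$. Hence failure probabilities of order $e^{-10K}$ can be summed over all $H$, with total $O(e^{-5K_0})$. This count is what avoids logarithmic losses.

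Finally, put $g(y)=y/(1+y/h)$ and $s=q^{-1}\mathrm{tr}S_H^{-1}$.

**Lemma 5.** *Except with probability $Ce^{-cp}$, every admissible $H$ satisfies*
$$\|A_T\|_2+\|A_{T'}\|_2\lesssim K,\qquad\|S_H-\hat\kappa I\|_2\lesssim K/n,\tag{4}$$
$$\Big|\sum_{i\in T}\big(d_i-g(s\rho_i)\big)\Big|+\Big|\sum_{j\in T'}\big(d_j-s\rho_j\big)\Big|\lesssim K\xi.\tag{5}$$

*Proof.* Condition on the radii. The ordering is then fixed, and the directions are independent and uniform. Fix $H$.

Call a symmetric matrix *flat* if it equals $aI+E_1+E_2$ for a scalar $a$ and symmetric matrices with
$$\|E_1\|_2\lesssim\sqrt{p/n},\qquad\|E_2\|_F\lesssim K/n.$$
The implied constants will increase finitely many times. By the Weyl and Hoffman–Wielandt inequalities, flatness is equivalent to the analogous decomposition of the eigenvalue vector. Lipschitz functions of the eigenvalues therefore preserve it. In particular, if $J$ is flat with spectrum in $[c,C]$, then $J^{-1}$ and $J^{-2}$ are flat.

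Write $J^\circ$ for the traceless part of $J$. For flat $J$ and traceless $D$,
$$\|J^\circ\|_F\lesssim\xi,\qquad|\langle J,D\rangle|\lesssim\sqrt{p/n}\,\|D\|_*+(K/n)\|D\|_F.\tag{6}$$

*Step 1: flatness.* Call a configuration of the samples in $T\cup T'$ *typical* if $\|A_U-\mathbb EA_U\|_2\lesssim\sqrt{mp}+p$ for both $U\in\{T,T'\}$. By Lemma 1, this has probability at least $0.9$. The matrix $\mathbb EA_U$ has norm $O(m)$ and is scalar apart from the lifted entry. So in a typical configuration, $A_U/h$ is flat and $\|A_U\|_2\lesssim K$.

Move a typical configuration by a distance $O(\sqrt K)$, keeping the radii fixed. Let $Z,\tilde Z$ be the two data matrices on $U$. They have spectral norm $O(\sqrt K)$ and Frobenius norm $O(\sqrt{Kp})$. The change in $A_U$ is $D_U=(Z-\tilde Z)^\top Z+\tilde Z^\top(Z-\tilde Z)$, so
$$\mathrm{tr}D_U=0,\qquad\|D_U\|_F\lesssim K,\qquad\|D_U\|_*\lesssim K\sqrt p.\tag{7}$$
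By Lemma 2(i), the actual $A_U/h$ is therefore flat, with $\|A_U\|_2\lesssim K$, except with probability $e^{-10K}$.

Also $\mathbb ES_{H^*}=\hat\kappa I$. Lemma 1 gives $\|S_{H^*}-\hat\kappa I\|_2\lesssim\sqrt{p/n}$ on a single event of probability at least $1-2e^{-p}$. Since $S_H=S_{H^*}+(A_T-A_{T'})/h$, we obtain (4). Moreover $P:=A_{H\cap H^*}/h=S_{H^*}-A_{T'}/h$ is flat.

*Step 2: the estimate with constant probability.* Condition also on the samples in $H\cap H^*$. Suppose that $P$ is flat, that $\|P\|_2\lesssim1$, and that $P\succeq cI$ if $m\le h/2$. These properties depend only on the conditioned samples, and they hold on the events already obtained.

In a typical configuration, $S=P+A_T/h$ is flat with spectrum in $[c,C]$. When $m>h/2$, the lower bound comes from $\mathbb EA_T\succeq cmI$. For $i\in T$, the matrix $S_{-i}=S-z_iz_i^\top/h$ has the same properties, and $|\mathrm{tr}S_{-i}^{-1}-\mathrm{tr}S^{-1}|\lesssim p/n$. The Sherman–Morrison formula gives $d_i=g(z_i^\top S_{-i}^{-1}z_i)$. As $g$ is 1-Lipschitz on $[0,\infty)$,
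$$|d_i-g(s\rho_i)|\le\big|z_i^\top(S_{-i}^{-1})^\circ z_i\big|+Cp/n.$$
For $j\in T'$ we have exactly $d_j-s\rho_j=z_j^\top(S^{-1})^\circ z_j$.

In both expressions the matrix is independent of the vector. By Lemma 2(ii), $\mathbb E|z_i^\top Jz_i|\lesssim\|J\|_F$ for fixed traceless $J$. The lifted coordinate adds only a constant and a linear term of that size. Apply this on the event that the matrix has Frobenius norm at most $C\xi$. That event is independent of the vector, and by (6) it contains every typical configuration.

Thus each summand in (5), restricted to typical configurations, has expected absolute value $O(\xi)$. By Markov's inequality, (5) holds on a set $\mathcal A$ of typical configurations with probability at least $1/2$.

*Step 3: transfer to the actual sample.* By Lemma 2(i), except with probability $e^{-10K}$, the actual configuration lies within $O(\sqrt K)$ of a member of $\mathcal A$. Mark the quantities of that member by tildes. Then $S-\tilde S=D_T/h$, and $S\succeq cI$ by (3). So (7) gives $\|S^{-1}-\tilde S^{-1}\|_F\lesssim K/n$.

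The second-order resolvent identity, with (6) and (7), gives
$$q|s-\tilde s|\le|\langle\tilde S^{-2},D_T\rangle|/h+C\|D_T/h\|_F^2\lesssim K\xi/n+K^2/n^2\lesssim\xi.$$
Hence the sums of $g(s\rho_i)$ and of $s\rho_j$ change by $O(m\xi)$. For $U\in\{T,T'\}$, the sum of distances changes by
$$\langle S^{-1},A_U\rangle-\langle\tilde S^{-1},\tilde A_U\rangle=\langle\tilde S^{-1},D_U\rangle+\langle S^{-1}-\tilde S^{-1},A_U^\circ\rangle+(s-\tilde s)\,\mathrm{tr}A_U.$$
The first term is $O(K\xi)$ by (6) and (7). The second is $O((K/n)\cdot n\xi)$, because $A_U/h$ is flat. The third is $O(m\xi)$. This proves (5) for $H$, and the union bound completes the proof. ∎

### B.3 Conclusion

Let $H_0$ be concentration-stable with $b\le cn/p$ outliers. Replace its outliers by $b$ members of $H^*\setminus H_0$, and call the result $H$. By Lemma 4, $H$ is admissible and
$$\|S_H-S_{H_0}\|_*+\|S_H^{-1}-S_{H_0}^{-1}\|_*\lesssim\beta.$$
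Also $T\subseteq H_0$ and $T'\cap H_0=\emptyset$. From now on compute the $d_i$ from $S_{H_0}$, keeping $s\asymp1$ as defined from $S_H$. By (4), estimate (5) still holds with right side $CK(\xi+\beta)$.

By (4), $\|S_{H_0}-\hat\kappa I\|_2\lesssim K/n+\beta$. It remains to bound $K$, and we may assume $K\ge3K_0$. Indices with $|i-h|<K_0$ contribute at most $K_0^2$ to $W$. So (2) gives
$$\Gamma:=\sum_{i\in T}\rho_i-\sum_{j\in T'}\rho_j=\sum_{i\in T\cup T'}|R_i-R_h|\gtrsim\sigma pK^2/n.\tag{8}$$

*(a)* Stability gives $\sum_Td_i\le\sum_{T'}d_j+m/n$. Using (5) and $g(y)\ge y-y^2/h$, we obtain
$$\Gamma\lesssim K(\xi+\beta+p^2/n).\tag{9}$$

*(b)* Let $d_{ij}=z_i^\top S_{H_0}^{-1}z_j$. Exchanging $i$ for $j$ multiplies the determinant by $(1-d_i/h)(1+d_j/h)+d_{ij}^2/h^2$. This factor is at least $1-n^{-2}$, so
$$d_i(1+d_j/h)\le d_j+d_{ij}^2/h+1/n.$$
Average over $T\times T'$. By (4), $\sum_{i,j}d_{ij}^2\lesssim\|A_T\|_2\,\mathrm{tr}A_{T'}\lesssim Kmp$. Therefore
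$$\sum_{i\in T}d_i\le m\,g\Big(\frac1m\sum_{j\in T'}d_j\Big)+CKp/n.$$
Let $\bar\rho$ be the mean of $\rho_j$ over $T'$. Estimate (5) now gives
$$\sum_{i\in T}\big(g(s\rho_i)-g(s\bar\rho)\big)\lesssim K(\xi+\beta).$$
On $T$ we have $\bar\rho\le\rho_i\lesssim p$, and $g'\ge1/2$ on the relevant range. The left side is thus at least $s\Gamma/2$, and
$$\Gamma\lesssim K(\xi+\beta).\tag{10}$$

Combine (8) with (9) or (10). Since $\sigma p\ge\sqrt p/M$ is large, the term $K/n$ in $\xi$ is absorbed. In case (a) we get
$$\frac Kn\lesssim\frac1{\sigma\sqrt n}+\beta+\frac p{\sigma n}.$$
In case (b) we get the same bound without the last term. Finally, $1/(\sigma\sqrt n)\le M\sqrt{p/n}$. ∎

## C Proofs of Theorem 2 and Corollary 1

Take $\mu=0$, $\Sigma=I$ and $v=e_1$. Write $x_i=(x_{i1},y_i)$, and number the samples by increasing $R_i=\|y_i\|_2^2$. Let $z_i=x_i$, or $z_i=(1,x_i)$ if the mean is unknown, and keep the notation of Appendix B.

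Put $l=\lfloor c_1\min\{n,p^{3/2}\}\rfloor$ for a small constant $c_1$. The assumptions on $n$ ensure that $l\ge K_0$. The $\chi^2_{p-1}$ density is of order $p^{-1/2}$ between any two fixed interior quantiles. So the argument for (2) gives
$$R_{h+l}-R_{h-l+1}\lesssim\sqrt p\,l/n\le c_1p^2/n.$$
Let $H$ contain the first $h-l$ samples. Group the next $2l$ samples into consecutive pairs, and add the member of each pair with the larger $x_{i1}^2$.

*The subset is biased.* The sum $\sum_Hx_{i1}^2$ has $h$ independent sub-exponential terms and mean $h+2l/\pi$. With probability $1-O(1/n)$, it deviates by $O(\sqrt{n\log n})$, which is a small fraction of $l$. The selection ignores signs, so centering changes the first variance by only $O(\log n/n)$. That variance is therefore at least $1+cl/n$.

*The subset is a local optimum.* Condition on all $x_{i1}$ and $R_i$. We may assume $x_{i1}^2\lesssim\log n$ and $R_i\le2p$ for all $i$, and $\sum_ix_{i1}^2\lesssim n$. Now $H$ is fixed, and the directions of the $y_i$ are independent and uniform.

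With probability $1-Ce^{-cp}$, the $y$-block of $S_H$ is within $O(\sqrt{p/n})$ of a scalar matrix, by Lemma 1. The cross block consists of at most two sub-Gaussian vectors with variance proxy $O(1/n)$, so its norm is also $O(\sqrt{p/n})$. The remaining block is bounded, and $S_H\succeq cI$ by (3).

Thus every matrix $A_{H\setminus\{i\}}/h$ is flat with $K=n$. The traceless part of its inverse has Frobenius norm $O(p/\sqrt n+1)=O(p/\sqrt n)$. This matrix is independent of $y_i$. By Lemma 2(ii), with probability $1-O(1/n)$,
$$\big|z_i^\top(A_{H\setminus\{i\}}/h)^{-1}z_i-sR_i\big|\le\delta:=Cp\log n/\sqrt n\quad\text{for all }i.$$
Since $g(y)\le y-cp^2/n$ for $y\asymp p$,
$$\max_{i\in H}d_i\le g(sR_{h+l}+\delta)\le sR_{h+l}+\delta-cp^2/n,\qquad\min_{j\notin H}d_j\ge sR_{h-l+1}-\delta.$$
Choose $c_1$ small, and then the constant in $n\le cp^2/\log^2p$ small. The first quantity is then strictly below the second, so $H$ is a local optimum. ∎

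For Corollary 1, sufficiency follows from Theorem 1(a). Necessity follows from Theorem 2 along any subsequence with $n=O(p^{3/2})$, because $\kappa\le1$. For Gaussian data, (3) and Lemma 1 put the spectrum of every $S_H$ in $[c,C]$. So $F$ has range $O(p)$, which bounds the number of exchanges. Theorem 1(b) bounds the error. ∎

## D Proofs of Theorem 3 and Corollary 2

Write $t=t(H)$ and $A_U=\sum_{i\in U}x_ix_i^\top$. All statements below hold with probability tending to one. We prove two claims in each regime.

**(I)** Uniformly in $H$, we have $F(H)/p=1+\Phi(t)+o(1)$ and $\|\Theta_H-\Sigma_t^{-1}\|_*=o(p)$.

**(II)** Every concentration-stable $H$ with $\Phi'(t)\ge\gamma/2$ is purged.

Both proofs of (II) use one comparison. Suppose $U=H\cap B$ has size $m=th\ge1$. Since $h\le|G|$, we can choose $U'\subseteq G\setminus H$ of size $m$. Stability gives $\langle\Theta_H,A_U-A_{U'}\rangle\le m/n$.

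For each of the at most $n+1$ values of $t$, fix a deterministic symmetric $\Psi$ with $\|\Psi-\Sigma_t^{-1}\|_2\le\delta\le1/(2M)$. Put $\Delta=\Theta_H-\Psi$. Since $\log n=o(p)$, the Hanson–Wright inequality [16] puts every $x_i^\top\Psi x_i$ within $o(p)$ of its mean. Under the hypothesis of (II), it follows that
$$\frac\gamma2\le C\delta+o(1)+\frac{|\langle\Delta,A_U\rangle|+|\langle\Delta,A_{U'}\rangle|}{mp}.\tag{11}$$

### D.1 The dense regime

For fixed $H$, Lemma 1 gives $\|S_H-\Sigma_t\|_2\lesssim\sqrt{p/n}$ with probability at least $1/2$. Moving such data by $O(\sqrt n)$ changes $S_H$ by $O(1)$ in Frobenius norm. Lemma 2(i) with $K=n$ and a union bound give, for all $H$,
$$S_H=\Sigma_t+E_1+E_2,\qquad\|E_1\|_2\lesssim\sqrt{p/n},\qquad\|E_2\|_F\lesssim1.$$
The slab argument for (3), applied to each population, gives $S_H\succeq cI$. Since $\|S_H-\Sigma_t\|_*=o(p)$, claim (I) follows.

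Take $\Psi=\Sigma_t^{-1}$ and $\delta=0$, so that $\Delta=-S_H^{-1}(E_1+E_2)\Sigma_t^{-1}$. Every $m$-set $V$ has $\mathrm{tr}A_V\lesssim mp$ and, by Lemma 1, $\|A_V\|_2\lesssim p+m\log n$. Using $\|A_V\|_F^2\le\|A_V\|_2\,\mathrm{tr}A_V$, we get
$$\frac{|\langle\Delta,A_V\rangle|}{mp}\lesssim\sqrt{\frac pn}+\sqrt{\frac1m+\frac{\log n}p}.$$
So (11) forces $m\le C$, which is (II).

### D.2 The sparse regime

*Approximating subsets by population weights.* Let $\nu=\sqrt{\log p/n}$ and $Z(x)=(1,xx^\top)$. Consider one population, with index set $I_0$ and law $X\sim N(0,\Sigma_0)$. We compare its empirical and population zonoids (cf. [19]).

The compact convex set $\{\mathbb E[\omega(X)Z(X)]:0\le\omega\le|I_0|/n\}$ has support function $v\mapsto(|I_0|/n)\,\mathbb E\langle v,Z(X)\rangle_+$. By duality, for every $V\subseteq I_0$, its $\ell_\infty$ distance from $n^{-1}\sum_VZ(x_i)$ is at most
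$$\sup_{\|v\|_1\le1}\frac1n\sum_{i\in I_0}\big(\langle v,Z(x_i)\rangle_+-\mathbb E\langle v,Z(X)\rangle_+\big).$$
By symmetrization and contraction [20, Theorem 4.12], the $L^{\log p}$ norm of this supremum is at most four times that of $\|n^{-1}\sum_i\varepsilon_iZ(x_i)\|_\infty$, where the $\varepsilon_i$ are random signs. Bernstein's inequality makes this $O(\nu)$. By Markov's inequality, the supremum is $O(\nu)$ with probability at least $1-1/p$.

So every $V\subseteq I_0$ has a weight function $0\le\omega\le1$ for which $\tilde A_V=\mathbb E[\omega(X)XX^\top]$ satisfies
$$\big|\mathbb E\omega-|V|/n\big|+\|A_V/n-\tilde A_V\|_\infty\lesssim\nu,\qquad\|\tilde A_V-(\mathbb E\omega)\Sigma_0\|_F\lesssim\sqrt{\mathbb E\omega}.\tag{12}$$
The last bound follows from Cauchy–Schwarz and $\mathrm{Var}(X^\top JX)\lesssim\|J\|_F^2$. Gaussian anti-concentration also gives $c(\mathbb E\omega)^3I\preceq\tilde A_V\preceq MI$.

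Hence $\tilde S=(n/h)(\tilde A_{H\cap G}+\tilde A_{H\cap B})$ has spectrum in $[c,C]$. Since $A$ is large and $n\le p$,
$$\|S_H-\tilde S\|_\infty\le\lambda/2,\qquad\|\tilde S-\Sigma_t\|_F\lesssim1+\nu\sqrt p\lesssim\lambda\sqrt p.$$

*The basic inequality.* Suppose $\Psi$ has at most $d'=O(1)$ nonzero entries per row, on a support $\mathcal S$. Put $\eta=\delta+d'\lambda$ and
$$\mathcal D(\Theta)=\langle\Theta,\tilde S\rangle-\log\det(\Theta\tilde S)-p.$$
Comparing $\Theta_H$ with $\Psi$ in (1) gives
$$\mathcal D(\Theta_H)+\frac\lambda2\|\Delta\|_1\le\mathcal D(\Psi)+2\lambda\|\Delta_{\mathcal S}\|_1\le C(\delta+\lambda)^2p+2\lambda d'\|\Delta\|_*.$$
The last step uses that a sign matrix supported on $\mathcal S$ has spectral norm at most $d'$.

Apply the inequality $y-1-\log y\gtrsim\min\{(y-1)^2,|y-1|\}$ to the eigenvalues of $\tilde S^{1/2}\Theta_H\tilde S^{1/2}$. This gives
$$\|\Delta\|_*\lesssim\sqrt{p\,\mathcal D(\Theta_H)}+\mathcal D(\Theta_H)+(\delta+\lambda)p.$$
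As $\lambda d'\to0$, the last two displays imply
$$\mathcal D(\Theta_H)+\lambda\|\Delta\|_1\lesssim\eta^2p,\qquad\|\Delta\|_*\lesssim\eta p,\tag{13}$$
with constants independent of $\delta$ and $d'$. Taking $t=0$, $\Psi=\Theta^*$ and $\delta=0$ proves part (d).

*Claim (I).* We have $\Sigma_t^{-1}=\Theta^*\big((1-t)\Theta_B+t\Theta^*\big)^{-1}\Theta_B$. Truncate a Neumann series for the middle inverse, and symmetrize. For any fixed small $\delta$, this gives a valid $\Psi$ with $d'$ depending only on $\delta,d,M$. Moreover
$$F(H)=p+\log\det\tilde S+\mathcal D(\Theta_H)+O(\lambda\|\Theta_H\|_1).$$
By (13), both errors in (I), taken relative to $p$, are $O(\eta)$. Since $\delta$ is arbitrary, (I) follows.

*Claim (II).* For $t\ge\lambda$ and $V\in\{U,U'\}$, (12) and (13) give
$$\frac{|\langle\Delta,A_V\rangle|}{mp}\lesssim\frac1p\Big(\frac\nu t\|\Delta\|_1+\frac{\|\Delta\|_F}{\sqrt t}+\|\Delta\|_*\Big)\lesssim\frac{\eta^2}t+\frac\eta{\sqrt t}.$$
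Fix a small constant $t_0$ and consider three cases.

- If $0<t<\lambda$, take $\Psi=\Theta^*$, so that $\eta\lesssim\lambda$. Then $|\langle\Delta,A_V\rangle|/m\le\|\Delta\|_1\max_{i,a}x_{ia}^2\lesssim\lambda p\log p=o(p)$.
- If $\lambda\le t\le t_0$, take $\Psi=\Theta^*$, so that $\eta\lesssim t$. The right side of (11) is $O(\sqrt{t_0})+o(1)$.
- If $t>t_0$, take the Neumann approximation with $\delta$ a small enough multiple of $\sqrt{t_0}$.

Each case contradicts (11). Hence $t=0$.

### D.3 Conclusion

The function $\Phi$ is concave, with $|\Phi''|\lesssim1$.

*(a)* Concavity gives $\Phi'\ge\gamma$ on $[0,\bar t]$. Apply (II).

*(b)* For a small constant $\delta_0$, we have $\Phi'\le-\gamma/2$ on $[\bar t-\delta_0,\bar t]$. Let $H$ minimize $F$ among subsets whose outlier share lies in this interval. By (I), $t(H)=\bar t-o(1)$. Every exchange stays in the interval, so none lowers $F$.

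Suppose $d_i\ge d_j$ for some $i\in H$ and $j\notin H$. Then $\Theta_H$ is also optimal for the exchanged subset. The diagonal first-order condition forces $x_{i1}^2=x_{j1}^2$, which has probability zero. So the distances are strictly separated, and $H$ is a local optimum.

Finally, $\|\Sigma_B-\Sigma\|_*\gtrsim p|\Phi'(\bar t)|\ge\gamma p$ and $\bar t\ge\alpha$. Thus $\|\Sigma_t^{-1}-\Theta^*\|_*\gtrsim p$, and $H$ is captured by (I).

*(c)* The graph of $\Phi$ lies above its chord on $[0,\bar t]$. By (I), the global optimum has $t=o(1)$ in the first case and $t=\bar t-o(1)$ in the second. In the first case $\Phi'(0)\ge\gamma$, so (II) applies. In the second case $\Phi'(\bar t)\le-\gamma$, and the last step of (b) applies. ∎

For Corollary 2, the only purged subset in the sparse regime with $h=|G|$ is $G$ itself. In the dense regime, Algorithm 1 returns an exchange-stable subset, which has $b\le C$ by Theorem 3(a). Theorem 1(b) then gives the rate. ∎
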